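# Exact Limits on Recovering Population Eigenspaces under Gaussian Neuron Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A recording of $N$ neurons determines the eigenvectors of the population Gram matrix only approximately. Kang, Canatar and Chung describe this loss by a self-overlap matrix $Q$ and suggest that Bayesian methods could recover population eigenspaces more accurately. We show that, in their Gaussian sampling model, the leading sample eigenspaces are already optimal. For every finite $N$ and every positive spectrum, they maximize the expected squared overlap with the leading population eigenspaces, both in the worst case and on uniform average over population eigenbases. This holds even among estimators that know the spectrum. The proof uses Dyson Brownian motion to establish an ordering property of $Q$. As a consequence, this overlap never decreases when a neuron is added. For spectra $j^{-s}$ with $s>1$, $k\le N$ and at least $2k$ stimuli, we evaluate the optimum: the best attainable expected SVCCA between an estimated and the true top-$k$ eigenspace is $1-\frac{k}{s^2N}\big(\log\min(k,N/k)+O(1)\big)$. Examples show that optimality can fail for individual eigenvectors and for non-Gaussian sampling.

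## 1 Introduction

Comparisons between brains and models often rest on leading principal components. A model's components can be computed exactly, while those of a brain region must be estimated from the recorded neurons. Kang, Canatar and Chung [1] showed how the resulting eigenvector delocalization distorts representational similarity. For population eigenvalues $j^{-s}$, they argued that about $8k^2/s^2$ neurons suffice to resolve $k$ components. They also proposed Bayesian modeling as a route to better eigenspace estimates. This raises a question: how much of the delocalization is caused by using sample eigenvectors, and how much would remain under any method?

For leading eigenspaces in their Gaussian model, all of it remains, unless one has prior information about the eigenvectors. The partial sums of their self-overlap matrix are exactly the best expected overlaps that an estimator can guarantee.

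We apply this result in two directions. In the forward problem, it determines the effect of adding one neuron. In the backward problem, it gives the number of neurons that any method needs under a power law, including the leading constant.

### 1.1 Our Contributions

All results assume Gaussian sampling and a positive population spectrum.

- **Ordering of the Self-Overlap:** The expected weight of the $i$-th sample eigenvector in the top-$k$ population eigenspace is nonincreasing in $i$, even conditionally on the sample eigenvalues (Theorem 1).
- **An Exact Lower Bound:** Leading sample eigenspaces are minimax for expected squared overlap at every sample size (Theorem 2). Their overlap is therefore monotone in $N$ (Corollary 3).
- **The Sharp Constant for Power Laws:** For $s>1$, $k\le N$ and at least $2k$ stimuli, we compute the minimax error up to $O(k/N)$, on both sides of the scale $k=\sqrt N$ (Theorem 4).

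### 1.2 Related Works

Earlier work on the accuracy of sample eigenvectors is mainly of two kinds.

1. *Asymptotic overlap formulas* [2, 3, 4] describe the sample eigenvectors when dimension and sample size grow together. The analysis in [1] builds on this theory.
2. *Minimax lower bounds* cover all estimators, up to constant factors. Cai, Ma and Wu [5] treat spiked models. Closest to our question, Wahl [6] treats an arbitrary known spectrum with an unknown eigenbasis. For power laws, his bounds give the order of magnitude in Theorem 4 without the constant. The perturbative upper bounds of [7] need a gap condition that keeps $k$ below $\sqrt N$.

It is classical that rotation-equivariant estimators keep the sample eigenvectors [3]. This leaves open *which* sample eigenvectors best represent a given population eigenspace. The required ordering is known for the one weighting that appears in the likelihood, $-1/\tilde\lambda_j$, and underlies the inadmissibility theorem of Sheena and Takemura [8]. That case covers spectra with two distinct values. To our knowledge, the ordering for all monotone weightings is new, as are its consequences for general spectra.

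Our proof combines two existing ideas: the eigenvector moment flow of Bourgade and Yau [9] (see also [10]) and the criterion for monotone Markov chains of Keilson and Kester [11]. The power-law calculation uses Gaussian integration by parts and the Poincaré inequality, as in [12].

The Bayesian proposal in [1] refers to Monasson and Villamaina [13]. Correcting the bias of a scalar similarity score [1, 14, 15] is a different task from estimating an eigenspace, and our bound does not rule it out.

## 2 Notation & Problem Setup

As in [1], tildes mark population quantities. The population Gram matrix on $P\ge2$ stimuli is
$$\tilde\Sigma=\sum_{j=1}^P\tilde\lambda_j|\tilde u_j\rangle\langle\tilde u_j|,\qquad \tilde\lambda_1\ge\dots\ge\tilde\lambda_P>0 .$$
The eigenbasis $\tilde U=(\tilde u_1,\dots,\tilde u_P)\in O(P)$ is unknown. For centered activations, work in the complement of the constant vector and let $P$ denote its dimension.

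Gaussian projection onto $N$ neurons gives
$$X=N^{-1/2}\tilde\Sigma^{1/2}Z,\qquad \Sigma=XX^\top=\sum_{i=1}^P\lambda_i|u_i\rangle\langle u_i|,$$
where $Z\in\mathbb R^{P\times N}$ has independent standard normal entries and $\lambda_1\ge\dots\ge\lambda_P$. If $N<P$, we choose a uniformly random orthonormal basis of the kernel of $\Sigma$.

The self-overlap matrix and its conditional version are
$$Q_{ij}=\mathbb E\langle u_i|\tilde u_j\rangle^2,\qquad Q_{ij}(\lambda)=\mathbb E\big[\langle u_i|\tilde u_j\rangle^2\,\big|\,\lambda_1,\dots,\lambda_P\big].$$
By rotation invariance, neither depends on $\tilde U$.

### 2.1 Similarity Measures and Estimators

Let $\Pi_r$ project onto the first $r$ sample eigenvectors and $\tilde\Pi_k$ onto the first $k$ population eigenvectors. Their expected overlap is
$$T_{rk}(N)=\mathbb E\operatorname{Tr}\Pi_r\tilde\Pi_k=\sum_{i\le r}\sum_{j\le k}Q_{ij}.$$

**SVCCA** between two rank-$r$ projectors $\Pi$ and $B$ is $\frac1r\operatorname{Tr}\Pi B$, the mean squared canonical correlation of their ranges.

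**A rank-$r$ estimator** is any orthogonal projector $\hat\Pi$ of rank $r$ computed from $X$, the population eigenvalues and independent randomness. We place no limit on computation.

## 3 Theoretical Background

Under the uniform (Haar) prior on $\tilde U$, the posterior mean of a population projector is diagonal in the sample eigenbasis (SI.A.1):
$$\mathbb E[\tilde\Pi_k\mid X]=\sum_{i=1}^P m_i\,|u_i\rangle\langle u_i|,\qquad m_i=\sum_{j\le k}Q_{ij}(\lambda).\tag{1}$$
The Bayes estimator keeps the $r$ sample eigenvectors with the largest $m_i$. These weights are ratios of integrals over $O(P)$. We determine their order without evaluating them.

**Theorem 1 (ordering).** *For every $N$ and every positive population spectrum, $Q(\lambda)$ and $Q(\lambda)^\top$ almost surely map nonincreasing vectors to nonincreasing vectors. Hence so do $Q$ and $Q^\top$. In particular, $m_1\ge\dots\ge m_P$.*

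*If the population eigenvalues are not all equal, $1\le k<P$ and $1\le r\le\min(N,P-1)$, then $m_r>m_{r+1}$ almost surely.*

**Main result.** The ordering turns the self-overlap matrix into a bound on all estimators.

**Theorem 2 (exact lower bound on the error).** *Fix $N$, a positive population spectrum and $1\le r,k\le P$. Every rank-$r$ estimator satisfies*
$$\inf_{\tilde U}\mathbb E_{\tilde U}\operatorname{Tr}\hat\Pi\tilde\Pi_k\;\le\;\int_{O(P)}\mathbb E_{\tilde U}\operatorname{Tr}\hat\Pi\tilde\Pi_k\,d\tilde U\;\le\;\sum_{i\le r}\sum_{j\le k}Q_{ij}.\tag{2}$$
*The sample projector $\Pi_r$ attains the right-hand side for every $\tilde U$. Under the strictness conditions of Theorem 1, the second inequality is strict unless $\hat\Pi=\Pi_r$ almost surely.*

The proofs are in SI.A. We note three consequences.

– The optimal estimator does not use the spectrum. It is therefore Bayes for every rotation-invariant prior on positive definite Gram matrices. A better spectral prior, such as a broken power law, cannot improve it.

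– For nonincreasing weights $w$, summation by parts gives
$$\sum_j w_j\langle\tilde u_j|\hat\Pi|\tilde u_j\rangle=rw_P+\sum_{k<P}(w_k-w_{k+1})\operatorname{Tr}\hat\Pi\tilde\Pi_k.\tag{3}$$
Thus $\Pi_r$ is optimal for every such score. The choice $w=\tilde\lambda$ gives explained population variance.

– Measure the delocalization of an estimated orthonormal basis by $\sum_{i,j}c(i-j)\,\mathbb E\langle\hat u_i|\tilde u_j\rangle^2$, with $c$ convex. The sample eigenbasis minimizes its uniform average and its worst case over $\tilde U$. Indeed, two summations by parts express it as a constant plus the overlaps in (2), with coefficients $2c(r-k)-c(r-k+1)-c(r-k-1)\le0$.

## 4 Applying the Bound to Representational Similarity

### 4.1 Forward Problem: The Effect of One More Neuron

Kang et al. observe that alignment deteriorates as neurons are removed. Theorem 2 gives an exact version of this observation, because ignoring a neuron is itself an estimation method.

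Let $B$ be the top-$r$ projector of a fixed model. Its *profile* $w_j=\langle\tilde u_j|B|\tilde u_j\rangle$ records how much of the $j$-th population component the model captures.

**Corollary 3 (monotonicity).** *For every positive population spectrum, the following hold.*

1. *$T_{rk}(N)\le T_{rk}(N+1)$, strictly under the strictness conditions of Theorem 1.*
2. *If a model's profile is nonincreasing, its expected sample SVCCA is nondecreasing in $N$ and at most its population SVCCA.*
3. *The expected SVCCA between two independent recordings of the same population is nondecreasing in each neuron count.*

The proof is in SI.A.4.

### 4.2 Backward Problem: How Many Neurons Does Any Method Need?

By Theorem 2, the minimax SVCCA error for the top-$k$ eigenspace is
$$\delta_k(N):=\inf_{\hat\Pi}\sup_{\tilde U}\Big(1-\tfrac1k\,\mathbb E_{\tilde U}\operatorname{Tr}\hat\Pi\tilde\Pi_k\Big)=1-\frac{T_{kk}(N)}k ,$$
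where $\hat\Pi$ has rank $k$. We evaluate it for the power laws of [1], whose exponent $1+\gamma$ we call $s$.

**Theorem 4 (power-law spectra).** *Let $\tilde\lambda_j=j^{-s}$ with $s>1$. There is a constant $C_s$ such that, for all $1\le k\le N$ and $P\ge2k$,*
$$\Big|\,\delta_k(N)-\frac{k}{s^2N}\log\min\Big(k,\frac Nk\Big)\Big|\le C_s\frac kN .$$

The proof is in SI.B. The square-root scale of [1] is the point where the two arguments of the minimum cross. At their budget $N=\lceil 8k^2/s^2\rceil$, the best method loses $k\delta_k=\frac18\log k+O(1)$ of the $k$ units of overlap.

**Practical implication.** Let $N^*(k,\delta)$ be the least $N$ with $\delta_k(N)\le\delta$. For fixed $s>1$ and $P\ge 2k$, as $k\to\infty$ and $\delta\to0$,
$$N^*(k,\delta)=(1+o(1))\,\frac{k}{s^2\delta}\,\log\min\Big(k,\frac1\delta\Big).\tag{4}$$
The quadratic rule in [1] concerns individual eigenvectors, whereas SVCCA depends only on their span. For the span, the neuron count (4) is both sufficient for plain PCA and necessary for every method.

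## 5 Examples

Three examples show why the restrictions in our statements are needed.

### 5.1 Individual Eigenvectors

Take $P=3$, $N\ge3$ and $\tilde\lambda=(2,2,1)$. Symmetry gives $Q_{i1}=Q_{i2}$, so Theorem 1 with $k=2$ gives $Q_{12}>Q_{22}$. The sample eigenvalues are almost surely simple, so dominated convergence makes $Q$ continuous in the spectrum. The inequality therefore persists for $(2+\eta,2,1)$ with small $\eta>0$.

For this population, the *first* sample eigenvector estimates $\tilde u_2$ better than the second one does. Theorem 2 does not extend to individual eigenvectors matched by index.

### 5.2 Models with an Increasing Profile

Take distinct population eigenvalues, $r=1$ and $B=|\tilde u_P\rangle\langle\tilde u_P|$. The population SVCCA is zero. The expected sample SVCCA is $1-T_{1,P-1}(N)$, which is strictly decreasing in $N$ and hence positive. Here sampling overestimates similarity.

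### 5.3 Non-Gaussian Sampling

Take $P=2$ and four neurons. Three have response vector $\tilde u_1$ and one has response vector $\sqrt2\,\tilde u_2$, so the population eigenvalues are $3$ and $2$. Sample neurons uniformly with replacement. Then $Q_{11}=3/4$ at $N=1$ and $Q_{11}=9/16$ at $N=2$.

An estimator that knows the two response lengths recovers the top eigenspace exactly from one neuron. Thus both monotonicity and optimality can fail without Gaussian sampling.

## 6 Conclusion and Outlook

Under Gaussian sampling, the self-overlap matrix describes a limit on every estimator of leading eigenspaces.

- **Forward Analysis:** Its partial sums $T_{rk}$ never decrease with the number of neurons.
- **Backward Inference:** These sums are the exact minimax overlaps. For power laws with $s>1$, they yield the neuron count (4).

**Future Directions.** Equation (1) applied to consecutive values of $k$ shows that the best average squared overlap with a single $\tilde u_j$ is $\mathbb E\max_iQ_{ij}(\lambda)$. We have not evaluated this quantity at $j\asymp\sqrt N$. We also leave open whether exact optimality extends to other losses, such as the largest principal angle.

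## 7 Limitations

Our results concern expected squared overlap under Gaussian sampling. They assume no preferred directions in stimulus space, so knowledge of sparsity or smoothness of the eigenvectors may still help. They do not give a lower bound for estimating the scalar similarity to one fixed model. Finally, we do not compute $C_s$, and the remainder in Theorem 4 may matter at small $k$ or small $N/k$.

---

## A Detailed Proof of the Main Result

### A.1 The posterior of the population eigenbasis

For $a,b\in\mathbb R^P$, define a probability measure on $O(P)$ and a matrix by
$$\mu_{a,b}(dO)\propto\exp\Big(\sum_{i,j}a_ib_jO_{ij}^2\Big)dO,\qquad K_{ij}(a,b)=\int O_{ij}^2\,\mu_{a,b}(dO).$$
The matrix $K$ is real analytic in $(a,b)$, and $K(a,b)^\top=K(b,a)$.

As a function of $\tilde U$, the likelihood of $X$ is proportional to
$$\exp\Big(-\frac N2\operatorname{Tr}\tilde\Sigma^{-1}\Sigma\Big)=\exp\Big(\sum_{i,j}a_ib_j\langle u_i|\tilde u_j\rangle^2\Big),\qquad a_i=\frac{N\lambda_i}2,\quad b_j=-\frac1{\tilde\lambda_j}.$$
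Both $a$ and $b$ are nonincreasing. Give $\tilde U$ the Haar prior. Conditionally on $X$ and the chosen sample eigenbasis, the matrix $O_{ij}=\langle u_i|\tilde u_j\rangle$ then has law $\mu_{a,b}$.

The joint law of $\lambda$ and $(O_{ij}^2)$ is the same for every fixed $\tilde U$, so
$$Q(\lambda)=K(a,b).\tag{S1}$$
Changing the sign of a row of $O$ preserves $\mu_{a,b}$. Hence $O_{ij}O_{i'j}$ has mean zero for $i\ne i'$, which proves (1).

### A.2 Ordering via Dyson Brownian motion

**Lemma A1.** *If $a,b,f\in\mathbb R^P$ are nonincreasing, then $K(a,b)f$ is nonincreasing.*

*Proof.* By continuity, it suffices to treat strictly decreasing $b$ and almost every decreasing $a$.

**Step 1: an additive model with the same eigenvector law.** Let $H_t=\operatorname{diag}(b)+W_t$. Here $W_t$ is a symmetric matrix of independent Brownian motions, with variance $t$ on the diagonal and $t/2$ off it. Write $x_1(t)\ge\dots\ge x_P(t)$ for the eigenvalues of $H_t$ and $v_i(t)$ for its eigenvectors. Put
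$$F=\operatorname{diag}(f),\qquad y_i(t)=\langle v_i(t)|F|v_i(t)\rangle ,$$
so that $y(0)=f$.

The density of $H_1$ is proportional to $\exp\big(-\frac12\operatorname{Tr}H^2+\operatorname{Tr}H\operatorname{diag}(b)\big)$. Lebesgue measure on symmetric matrices factors into a density for the eigenvalues and Haar measure for the eigenvectors. Thus $x(1)$ has a positive density on the strictly decreasing vectors. Given $x(1)=a$, the matrix with rows $v_i(1)$ has law $\mu_{a,b}$ up to row signs. Therefore
$$\mathbb E[y(1)\mid x(1)=a]=K(a,b)f\quad\text{for almost every }a.\tag{S2}$$

**Step 2: conditioning on the eigenvalue path.** We use the standard description of this process ([16, §4.3] and [9, §2], with time rescaled). Almost surely the eigenvalues never collide, and for a continuous choice of eigenvectors,
$$dx_i=d\xi_{ii}+\frac12\sum_{l\ne i}\frac{dt}{x_i-x_l},\qquad dv_i=\sum_{l\ne i}\frac{d\xi_{il}}{x_i-x_l}\,v_l-\frac14\sum_{l\ne i}\frac{dt}{(x_i-x_l)^2}\,v_i ,$$
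where $\xi$ has the same law as $W$. The first system has a unique strong solution. In particular, the path $x(\cdot)$ is independent of the off-diagonal entries of $\xi$.

Set $c_{il}=\frac12(x_i-x_l)^{-2}$. Itô's formula gives
$$dy_i=\sum_{l\ne i}c_{il}(y_l-y_i)\,dt+2\sum_{l\ne i}\frac{\langle v_l|F|v_i\rangle}{x_i-x_l}\,d\xi_{il}.$$
Condition on the whole path $x(\cdot)$ on $[0,1]$. Its gaps have a positive minimum, so the stochastic integrands are bounded and the integrals have conditional mean zero. Hence $\bar y(t)=\mathbb E[y(t)\mid x(\cdot)]$ solves
$$\frac{d\bar y_i}{dt}=\sum_{l\ne i}c_{il}(t)(\bar y_l-\bar y_i),\qquad\bar y(0)=f.\tag{S3}$$
This is the one-particle eigenvector moment flow of [9].

**Step 3: the flow preserves order.** Let $g_n=\bar y_n-\bar y_{n+1}$ for $n<P$. Writing each difference in (S3) as a telescoping sum gives
$$\frac{d\bar y_i}{dt}=\sum_{n<i}g_n\sum_{l\le n}c_{il}-\sum_{n\ge i}g_n\sum_{l>n}c_{il}.$$
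Subtracting consecutive equations yields $dg/dt=J(t)g$, where the off-diagonal entries of $J$ are
$$J_{in}=\begin{cases}\sum_{l\le n}(c_{il}-c_{i+1,l}),&n<i,\\[3pt] \sum_{l>n}(c_{i+1,l}-c_{il}),&n>i.\end{cases}$$
In the first case, $x_l$ is closer to $x_i$ than to $x_{i+1}$. In the second, it is closer to $x_{i+1}$. All these entries are therefore nonnegative.

Since $J$ is continuous on $[0,1]$, there is a number $c$, depending on the path, for which $J(t)+cI$ is entrywise nonnegative. The vector $e^{ct}g(t)$ solves the linear equation with this matrix. As $g(0)\ge0$, every term of its Picard series is nonnegative. Hence $\bar y(1)$ is nonincreasing.

Taking the conditional expectation given $x(1)$ and using (S2) proves the lemma. ∎

### A.3 Proofs of Theorems 1 and 2

**Theorem 1.** The first assertion follows from (S1), Lemma A1 and $K(a,b)^\top=K(b,a)$.

For strictness, regard $m_r-m_{r+1}$ as an analytic function of $a\in\mathbb R^P$. Under Haar measure,
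$$\operatorname{Cov}(O_{ij}^2,O_{i'j'}^2)=c_P\Big(\delta_{ii'}-\frac1P\Big)\Big(\delta_{jj'}-\frac1P\Big),\qquad c_P=\frac2{(P-1)(P+2)}.$$
Permutation symmetry and the fixed row and column sums force this form, and $\mathbb EO_{11}^4=3/(P(P+2))$ fixes the constant. With $\bar b$ the mean of the $b_j$, the linear term of $m_r-m_{r+1}$ at $a=0$ is therefore
$$c_P\,(a_r-a_{r+1})\sum_{j\le k}(b_j-\bar b).$$
The sum is positive, because $b$ is nonincreasing and nonconstant and $k<P$.

Put $n=\min(N,P)$. Since $r\le n$, the function is not identically zero on the subspace where $a_i=0$ for all $i>n$. Its zero set in this subspace is Lebesgue-null. The nonzero sample eigenvalues have a joint density, so $m_r>m_{r+1}$ almost surely. ∎

**Theorem 2.** The first inequality compares an infimum with an average. For the second, put $\theta_i=\langle u_i|\hat\Pi|u_i\rangle$. These numbers lie in $[0,1]$ and sum to $r$.

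By (1), the average in (2) equals $\mathbb E\sum_im_i\theta_i$, while $T_{rk}=\mathbb E\sum_{i\le r}m_i$. The case $r=P$ is trivial. For $r<P$, Theorem 1 gives
$$\sum_{i\le r}m_i-\sum_im_i\theta_i\;\ge\;(m_r-m_{r+1})\sum_{i\le r}(1-\theta_i)\;=\;\frac{m_r-m_{r+1}}2\,\|\hat\Pi-\Pi_r\|_F^2 .$$
Taking expectations proves both the bound and its equality case. ∎

### A.4 Proof of Corollary 3

Given $N+1$ neurons, the top-$r$ sample projector of the first $N$ is an estimator with overlap $T_{rk}(N)$. Theorem 2 gives the inequality in part 1. This estimator differs from the full sample projector with positive probability, for instance when the last neuron is very long and nearly orthogonal to its range. This gives strictness.

Sign changes of the population coordinates preserve the law of $X$. Hence $\mathbb E\Pi_r$ is diagonal in the population basis, with entries $q_j(N)=\sum_{i\le r}Q_{ij}$. By (3), the expected sample SVCCA is
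$$\frac1r\sum_jw_jq_j(N)=w_P+\frac1r\sum_{k<P}(w_k-w_{k+1})T_{rk}(N).$$
The population value is the same expression with $T_{rk}$ replaced by its upper bound $\min(r,k)$. This proves part 2.

For independent recordings of sizes $N$ and $N'$, the same formula holds with $w=q(N')$. This vector is nonincreasing by Theorem 1 applied to $Q^\top$, which proves part 3. ∎

## B The Minimax Error for a Power-Law Spectrum

### B.1 Setup and population sums

Constants in this section depend only on $s$. Work in the population eigenbasis and put $\varepsilon=k/N$. Theorem 4 is equivalent to
$$\sum_{j>k}\mathbb E(\Pi_k)_{jj}=\frac{k\varepsilon}{s^2}\log\min(k,1/\varepsilon)+O(k\varepsilon).\tag{S4}$$
The left side lies in $[0,k]$, so we may assume that $\varepsilon$ is below any fixed small constant. Rescale the spectrum to $\tilde\lambda_j=(\kappa/j)^s$ with $\kappa=k+\frac12$. Exactly $k$ population eigenvalues then exceed $1$.

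For $0<\varphi\le\pi$, $z=e^{\mathrm i\varphi}$ and $x\ge0$, define
$$\rho_\varphi(x)=\frac x{x-z},\qquad p_\varphi(x)=\frac x{|x-z|^2},\qquad\omega=\min(k,1/\varphi).$$
We will use $\operatorname{Im}\rho_\varphi=p_\varphi\sin\varphi$ and $(1+x)\varphi/\pi\le|x-z|\le1+x$.

Write $\tilde\rho_j=\rho_\varphi(\tilde\lambda_j)$ and $\tilde p_j=p_\varphi(\tilde\lambda_j)$, and set
$$\alpha_j=\frac{1+\tilde\lambda_j}{|\tilde\lambda_j-z|},\qquad\beta_j=\alpha_j|\tilde\rho_j|,\qquad D_j=\frac{z\tilde\lambda_j}{(\tilde\lambda_j-z)^2},\qquad\tilde h=\frac1N\sum_j\tilde\rho_j .$$
Then $\max(1,|\tilde\rho_j|)\le\alpha_j\le\pi/\varphi$ and $|D_j|=\tilde p_j\le\beta_j\le\alpha_j^2$.

**Lemma B1.** *For all $\varphi$, we have $\alpha_j\le C\omega$, $\sum_j\beta_j\le Ck\omega$ and $|\tilde h|\le C\varepsilon$. For $\varphi\ge1/k$, with $\mathcal E=k\log(2\pi/\varphi)+\varphi^{-2}$,*
$$\operatorname{Re}\Big[\tilde h\sum_{j>k}D_j\Big]=\frac{\pi k\varepsilon}{s^2\varphi}+O(\varepsilon\mathcal E),\qquad\tilde h\sum_{j=1}^PD_j=O(\varepsilon\mathcal E).\tag{S5}$$

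*Proof.* Let $t_j=j/\kappa-1$. If $|t_j|>\frac12$, then $\alpha_j\le C$ and $\beta_j\le C\min(1,\tilde\lambda_j)$. As $s>1$, these indices contribute $O(k)$ to each of the sums of $\beta_j$, $|\tilde\rho_j|$ and $|D_j|$.

Since $P\ge2k$, the remaining $t_j$ form a grid of spacing $1/\kappa$ that is symmetric about zero, with $|t_j|\ge1/(2\kappa)$. Put $\zeta_j=st_j+\mathrm i\varphi$. On this grid, $|\tilde\lambda_j-z|\asymp|\zeta_j|$ and $\tilde\lambda_j-z=-\zeta_j+O(|\zeta_j|^2)$. Consequently,
$$\tilde\rho_j=-\zeta_j^{-1}+O(1),\qquad D_j=\zeta_j^{-2}+O(|\zeta_j|^{-1}),\qquad\tilde p_j=|\zeta_j|^{-2}+O(|\zeta_j|^{-1}).$$
The bounds $|\zeta_j|^{-1}\le C\omega$ and $\sum|\zeta_j|^{-2}\le Ck\omega$ give the first two claims. The real parts of $\zeta_j^{-1}$ cancel in pairs, and their imaginary parts sum to $O(\varphi k\omega)=O(k)$. This gives the third.

Now let $\varphi\ge1/k$, so that $\sum|\zeta_j|^{-1}\le Ck\log(2\pi/\varphi)$. Replace the sums of $\zeta_j^{-2}$ and $|\zeta_j|^{-2}$ by integrals. The discretization error is $O(\varphi^{-2})$, the total variation of the integrands. Extending the integrals to infinity costs $O(k)$. We obtain
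$$\sum_{j>k}D_j=\frac k{\mathrm is\varphi}+O(\mathcal E),\qquad\sum_{j\le k}D_j=-\frac k{\mathrm is\varphi}+O(\mathcal E),\qquad\sum_j\tilde p_j=\frac{\pi k}{s\varphi}+O(\mathcal E).$$
The last estimate gives $\operatorname{Im}\tilde h=\pi\varepsilon/s+O(\varphi\mathcal E/N)$, and (S5) follows. ∎

### B.2 Statistics of the sample resolvent

Define
$$G=(\Sigma-z)^{-1},\qquad h=\frac1N\operatorname{Tr}\rho_\varphi(\Sigma),\qquad p_j=\mathbb E\,p_\varphi(\Sigma)_{jj},\qquad\Delta_j=\mathbb E\rho_\varphi(\Sigma)_{jj}-\tilde\rho_j .$$
For a complex random variable, $\|\cdot\|_2$ denotes the $L^2$ norm. Let $\varphi_0=A\max(\varepsilon,N^{-1/2})$, where $A\ge5$ is a constant chosen below. Since $\varphi_0\le A\sqrt\varepsilon$, we may assume $\varphi_0\le1$.

**Lemma B2.** *For $\varphi_0\le\varphi\le\pi$, we have $p_j\le C\beta_j$ and $|\Delta_j|\le C\varepsilon\beta_j$. Every $C^1$ function $g$ on $[0,\infty)$ with $|g'(x)|\le|x-z|^{-2}$ satisfies*
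$$\operatorname{Var}\operatorname{Tr}g(\Sigma)\le C\varepsilon\omega\varphi^{-2}.\tag{S6}$$
*Moreover,*
$$\int_{\varphi_0}^\pi\sum_j|\Delta_j-\tilde hD_j|\,d\varphi\le Ck\varepsilon.\tag{S7}$$

*Proof.* Gaussian integration by parts in the $j$-th row of $X$ gives
$$\mathbb E(\Sigma G)_{jj}=\tilde\lambda_j\,\mathbb E\big[(1-h)G_{jj}-N^{-1}(G\Sigma G)_{jj}\big].$$
Using $\Sigma G=I+zG$, this becomes
$$\Delta_j=z\tilde\rho_j\,\mathbb E\big[hG_{jj}+N^{-1}(G\Sigma G)_{jj}\big].\tag{S8}$$
We have $|(G\Sigma G)_{jj}|\le p_\varphi(\Sigma)_{jj}$. Also $|x-z|^{-2}\le4+2p_\varphi(x)$, so $\|G_{jj}\|_2\le2+\sqrt{2p_j}$. Hence
$$|\Delta_j|\le|\tilde\rho_j|\Big(\|h\|_2\big(2+\sqrt{2p_j}\big)+p_j/N\Big).\tag{S9}$$

Call $\varphi\in[\varphi_0,\pi]$ *good* if $\varphi\ge\pi/2$ or $\|h\|_2\le\varphi$. We first prove estimates at good angles, with constants independent of $A$. We then show that every angle is good.

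**Step 1: diagonal entries.** If $\varphi\ge\pi/2$, both $p_\varphi(x)$ and $|\rho_\varphi(x)|$ are at most $2x/(1+x)$. This function is concave and $\mathbb E\Sigma_{jj}=\tilde\lambda_j$. Jensen's inequality gives $p_j\le2\beta_j$ and $|\mathbb Eh|\le C\varepsilon$.

At a good angle below $\pi/2$, combine $p_j=\tilde p_j+\operatorname{Im}\Delta_j/\sin\varphi$ with (S9):
$$p_j\le\beta_j+\frac\pi2|\tilde\rho_j|\big(2+\sqrt{2p_j}\big)+\frac{\pi^2}{2N\varphi^2}\,p_j .$$
The last coefficient is below $1/4$, and both $|\tilde\rho_j|$ and $|\tilde\rho_j|^2$ are at most $\beta_j$. So again $p_j\le C\beta_j$. At every good angle, it follows that
$$\|G_{jj}\|_2\le C\alpha_j,\qquad|\Delta_j|\le C\beta_j\big(\|h\|_2+\omega/N\big).\tag{S10}$$

**Step 2: variance.** The Gaussian Poincaré inequality in $Z$ gives
$$\operatorname{Var}\operatorname{Tr}g(\Sigma)\le\frac4N\,\mathbb E\operatorname{Tr}\big(\tilde\Sigma\,\Sigma|G|^4\big).$$
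We use the following bound from [17]. Let $\hat\Gamma$ be the sample covariance of $N$ independent centered Gaussian vectors with covariance $\Gamma$, and let $d=\operatorname{Tr}\Gamma/\|\Gamma\|$. For $t\ge1$, with probability at least $1-e^{-t}$,
$$\|\hat\Gamma-\Gamma\|\le C\|\Gamma\|\Big(\sqrt{(d+t)/N}+(d+t)/N\Big).$$

Apply it to the columns of $\sqrt N(\tilde\Sigma+I)^{-1/2}X$. Their covariance has norm in $[\frac12,1]$ and trace $O(k)$. For small $\varepsilon$, the deviation is at most $\frac12$ with probability at least $1-e^{-cN}$, and then $\tilde\Sigma\preceq2\Sigma+I$.

On this event, $\operatorname{Tr}(\tilde\Sigma\,\Sigma|G|^4)\le C\varphi^{-2}\operatorname{Tr}p_\varphi(\Sigma)$. Off it, the trace is at most $C\varphi^{-4}\operatorname{Tr}\tilde\Sigma\le CN^{s+2}$, which contributes $O(1)$ to the expectation. Step 1 and Lemma B1 now give (S6). In particular, since $\omega\le k$ and $\varphi\ge N^{-1/2}$,
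$$\|h-\mathbb Eh\|_2\le\frac{C\sqrt{\varepsilon\omega}}{N\varphi}\le C\varepsilon.\tag{S11}$$

**Step 3: every angle is good.** At a good angle below $\pi/2$, (S10) gives
$$|\mathbb Eh|\le|\tilde h|+\frac1N\sum_j|\Delta_j|\le C\varepsilon+C\varepsilon\omega\Big(\varphi+\frac\omega N\Big)\le C\varepsilon ,$$
because $\omega\varphi\le1$ and $\omega^2\le N$. Thus $\|h\|_2\le C_0\varepsilon$ at every good angle, with $C_0$ independent of $A$.

Choose $A\ge2C_0$. Then every good angle satisfies the stronger bound $\|h\|_2\le\varphi/2$. Since $\|h\|_2$ is continuous in $\varphi$, goodness extends from $\pi/2$ down to $\varphi_0$. Equation (S10) now yields $|\Delta_j|\le C\varepsilon\beta_j$, and hence $|\mathbb Eh-\tilde h|\le C\varepsilon^2\omega$.

**Step 4: the leading correction.** In (S8), substitute
$$\mathbb E[hG_{jj}]=\mathbb Eh\,\Big(\frac1{\tilde\lambda_j-z}+\frac{\Delta_j}z\Big)+\mathbb E[(h-\mathbb Eh)G_{jj}].$$
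By (S10), (S11) and Step 3,
$$|\Delta_j-\tilde hD_j|\le C\beta_j\Big(\varepsilon^2\omega+\frac{\sqrt{\varepsilon\omega}}{N\varphi}+\frac\omega N\Big).$$
Summing over $j$ and using $\omega^{3/2}\le k\varphi^{-1/2}$ gives
$$\sum_j|\Delta_j-\tilde hD_j|\le C\big(k\varepsilon^2\varphi^{-2}+k\varepsilon^{3/2}\varphi^{-3/2}+\varepsilon\omega^2\big).$$
Each term integrates to $O(k\varepsilon)$, because $\varphi_0\ge\varepsilon$ and $\int_0^\pi\omega^2d\varphi\le2k$. This proves (S7). ∎

### B.3 Proof of Theorem 4

**Smoothing the cutoff.** For $x\ne1$, the geometric series gives $\mathbf 1_{x>1}=\frac1\pi\int_0^\pi\operatorname{Re}\rho_\varphi(x)\,d\varphi$. Define
$$\chi(x)=\frac1\pi\int_0^\pi\operatorname{Re}\rho_{\max(\varphi,\varphi_0)}(x)\,d\varphi .$$
We claim that
$$|\mathbf 1_{x>1}-\chi(x)|\le\tfrac12\varphi_0^2\,p_{\varphi_0}(x),\qquad|\chi'(x)|\le\varphi_0\,|x-e^{\mathrm i\varphi_0}|^{-2}.\tag{S12}$$

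The first bound is immediate at $x=0$ and $x=1$. For other $x$, the function $\operatorname{Re}\rho_\varphi-\frac12=\frac12(x-1/x)p_\varphi$ has constant sign in $\varphi$ and average $\pm\frac12$. The bound then follows from
$$0\le p_\varphi-p_{\varphi_0}=2(\cos\varphi-\cos\varphi_0)\,p_\varphi p_{\varphi_0}\le\varphi_0^2\,p_\varphi p_{\varphi_0}\qquad(\varphi\le\varphi_0).$$
For the second bound, the identity $x\rho_\varphi'=\mathrm i\,\partial_\varphi\rho_\varphi$ gives $\pi x\chi'=\varphi_0\operatorname{Re}(x\rho'_{\varphi_0})+p_{\varphi_0}\sin\varphi_0$.

Let $\Pi$ project onto the sample eigenvectors with eigenvalue above $1$, and let $\|\cdot\|_*$ denote the trace norm. By (S12) and Lemmas B1 and B2,
$$\mathbb E\|\Pi-\chi(\Sigma)\|_*+\|\tilde\Pi_k-\chi(\tilde\Sigma)\|_*\le C\min(k^2\varphi_0^2,\,k\varphi_0)\le Ck\varepsilon.\tag{S13}$$

**The main term.** For any set of indices $\mathcal J$,
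$$\sum_{j\in\mathcal J}\big(\mathbb E\chi(\Sigma)_{jj}-\chi(\tilde\lambda_j)\big)=\frac1\pi\int_0^\pi\operatorname{Re}\sum_{j\in\mathcal J}\Delta_j\big(\max(\varphi,\varphi_0)\big)\,d\varphi .$$
Put $\varphi_1=\max(\varphi_0,1/k)$. For $\varphi\le\varphi_1$, the integrand is $O(k\varepsilon/\varphi_1)$, so this range contributes $O(k\varepsilon)$. On $[\varphi_1,\pi]$, apply (S7), (S5) and $\int_{1/k}^\pi\mathcal E\,d\varphi\le Ck$. This gives
$$\sum_{j>k}\big(\mathbb E\chi(\Sigma)_{jj}-\chi(\tilde\lambda_j)\big)=\frac{k\varepsilon}{s^2}\log\frac1{\varphi_1}+O(k\varepsilon),\tag{S14}$$
$$\mathbb E\operatorname{Tr}\chi(\Sigma)-\operatorname{Tr}\chi(\tilde\Sigma)=O(k\varepsilon).\tag{S15}$$
Since $N^{-1/2}$ is the geometric mean of $\varepsilon$ and $1/k$, we have $\log(1/\varphi_1)=\log\min(k,1/\varepsilon)+O(1)$.

**From a threshold to a rank.** Write $\operatorname{Tr}\Pi-k=Y_1+Y_2$, where $Y_2=\operatorname{Tr}\chi(\Sigma)-\mathbb E\operatorname{Tr}\chi(\Sigma)$. Equations (S13) and (S15) give $\mathbb E|Y_1|\le Ck\varepsilon$. Applying (S6) at $\varphi_0$ to $\chi/\varphi_0$ gives $\mathbb EY_2^2\le Ck\varepsilon$.

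The sum $Y_1+Y_2$ is an integer. If it is nonzero, the larger of $|Y_1|$ and $|Y_2|$ is at least $\frac12$. Hence $|Y_1+Y_2|\le2|Y_1|+4Y_2^2$, and
$$\mathbb E\|\Pi-\Pi_k\|_*=\mathbb E|\operatorname{Tr}\Pi-k|\le Ck\varepsilon .$$
Together with (S13) and (S14), this proves (S4) and Theorem 4. ∎

### B.4 The required number of neurons

Let $\ell=\log\min(k,1/\delta)$, which tends to infinity. For fixed $c>0$, take $N=\lceil ck\ell/(s^2\delta)\rceil$. Then $N\ge k$ eventually, and $\log\min(k,N/k)=\ell+O(\log\ell)$. Theorem 4 gives $\delta_k(N)=(1+o(1))\,\delta/c$.

The target accuracy is therefore eventually met for every $c>1$ and missed for every $c<1$. Since $\delta_k(N)$ is nonincreasing in $N$ by Corollary 3, equation (4) follows. ∎
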